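# Mechanical stability of breathing disks imposes no power law on the contact number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly spherical particles jam with an excess contact number δz that grows as the square root of the asphericity Δ. The accepted explanation is that mechanical stability requires δz ≳ Δ^{1/2}, and that packings saturate this bound. We test the bound in the reference model of that theory, breathing particles, in two dimensions and at the jamming point. We consider regular packings, in which the radii are comparable and every disk is caged by forces comparable to the largest one. First, we prove that at any fixed 0 < Δ ≤ 1/2, stability keeps δz bounded away from zero in the thermodynamic limit. Second, for every exponent A and all small Δ, we construct arbitrarily large regular packings that are strict local minima of the energy and have δz ≤ Δ^A. The stability threshold of regular packings is therefore positive, but vanishes faster than any power of Δ. Our packings are designed, and we choose their reference radii. They do not contradict the square-root law of amorphous packings, but show that its derivation needs an input beyond stability.

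**Significance.** Marginal stability explains the structure of jammed matter by assuming that packings lie on the boundary of the stable region. For breathing disks, we prove that this boundary is not the commonly used square-root curve, nor any other power law. Some extra contacts are always needed in regular packings, but extremely few suffice.

---

Repulsive spheres become rigid when each has on average $2d$ contacts, the least number allowed by Maxwell's count [1, 2]. Under further compression, the contact forces themselves destabilize the solid. Wyart, Silbert, Nagel and Witten [3] argued that stability at pressure $p$ requires $\delta z=z-2d\gtrsim p^{1/2}$. They proposed this inequality as the extension of Maxwell's criterion to compressed matter, and simulated packings saturate it.

Particles with internal degrees of freedom behave differently. Nearly spherical ellipsoids jam with fewer contacts than degrees of freedom and are held by prestress [4, 5]. Brito, Ikeda, Urbani, Wyart and Zamponi [6] explained their contact number by mapping them onto breathing particles [7], whose radii can adjust at an energy cost. The explanation combines a stability bound,

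$$\delta z\ \ge\ c\,\Delta^{1/2},\tag{1}$$

with the assumption that it is saturated. Replica calculations and simulations support the resulting law [8, 9].

In finite dimension, Eq. (1) comes from a variational argument. That argument assumes that the floppy modes created by cutting a packing extend through its bulk [3], which fails in some isostatic lattices [10, 11]. A packing, however, must also carry compressive forces. To our knowledge, it was not known whether a stable packing can violate Eq. (1), or whether any positive lower bound holds.

In this work, we answer both questions for breathing disks. We first reduce stability to a discrete Korn inequality. A compactness argument based on the div–curl lemma [12] then shows that extra contacts are necessary. This is a relative, for compressed non-periodic structures, of the Guest–Hutchinson obstruction for lattices [13]. Next, we build stable packings with very few extra contacts by letting a system of linear equations simulate itself on successive scales. The idea of self-simulation is borrowed from reliable cellular automata [14], and that of encoding equations in gadgets from universality theorems for linkages [15].

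### Breathing particles model –

We use the model of Refs. [6, 7] with $d=2$, in the limit of zero pressure. There are $N$ non-overlapping disks on a flat torus, with centers $x_i$, radii $R_i$ and energy

$$\mu=\frac12\sum_i (R_i-R_i^0)^2\Big(\frac{R_i^0}{R_i}\Big)^2 .$$

The reference radii $R_i^0$ have mean 1, and the asphericity is defined by $\Delta^2=N^{-1}\sum_i(R_i-R_i^0)^2$. There are $N_c$ touching pairs, and $z=2N_c/N$. The *width* of the torus is the length of its shortest closed geodesic.

For a pair $ij$ at distance $\ell_{ij}$ with unit direction $n_{ij}$, a displacement $u$ produces the elongation $e_{ij}(u)=n_{ij}\cdot(u_j-u_i)$. An *equilibrium* is a packing with contact forces $f_{ij}\ge0$ such that

$$\sum_j f_{ij}n_{ij}=0,\qquad \sum_j f_{ij}=(R_i^0-R_i)(R_i^0/R_i)^3.\tag{2}$$

It is *stable* if

$$\sum_i \frac{\partial^2\mu}{\partial R_i^2}\,\rho_i^2-\sum_{ij}\frac{f_{ij}}{\ell_{ij}}\,\big|(u_j-u_i)^\perp\big|^2\ \ge\ 0\tag{3}$$

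for all displacements $u$ and radius changes $\rho$ with $e_{ij}(u)=\rho_i+\rho_j$ on every contact. Here $\perp$ denotes the component normal to $n_{ij}$.

Call a contact *strong* if it carries at least $1/\Lambda$ of the largest force. A packing is *$\Lambda$-regular* if its radii are within a factor $\Lambda$ of one another, and the strong contacts of each disk leave no angular gap larger than $\pi-1/\Lambda$. In particular, it has no rattlers.

**Theorem 1.** *For every $\Lambda$ and $0<\Delta_0\le1/2$ there is $c>0$ with the following property. Every stable $\Lambda$-regular equilibrium with $\Delta_0\le\Delta\le 1/2$, on a torus of width at least $1/c$, has $z\ge4+c$.*

**Theorem 2.** *There is an absolute constant $\Lambda_0$ with the following property. For every $A>0$ and all sufficiently small $\Delta>0$, there are stable $\Lambda_0$-regular equilibria of asphericity $\Delta$, on tori of arbitrarily large width, with*

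$$z\le 4+\Delta^A .$$

*They are strict local minima of $\mu$ modulo translations. Their radii lie within a factor 8 of one another, and their contact forces within a factor 3.*

### Mapping to a Korn inequality –

In this section and the next, constants depend on $\Lambda$, and $\Delta\le1/2$. Equation (2) gives $R_i\le R_i^0$, so the radii of a regular equilibrium lie in $[1/(2\Lambda),\Lambda]$.

Every face of the graph of strong contacts has angles at most $\pi-1/\Lambda$. It is therefore a convex polygon with boundedly many sides. Its angles are also bounded below, because the disks do not overlap. The same holds for the full contact graph.

Adding diagonals gives a triangulation with $3N$ edges, whose triangles range over a compact family of nondegenerate shapes. We put $\|\nabla u\|^2=\sum_{\rm contacts}|u_j-u_i|^2$. This is comparable to the same sum over strong contacts, and to the Dirichlet integral of the piecewise linear interpolant of $u$.

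Let $F$ be the largest force. Each disk carries a total force comparable to $F$, so Eq. (2) gives $\Delta\le CF$. Some disk has $R_i^0-R_i\le\Delta$, so also $F\le C\Delta$. Hence

$$F\asymp\Delta,\qquad 1\le\partial^2\mu/\partial R_i^2\le C.\tag{4}$$

Contact constraints of disks are independent when the radii may vary [16]. We need a uniform version of this fact. Put $d_{ij}=(\ell_{ij}^2+R_i^2-R_j^2)/(2\ell_{ij})$, which equals $R_i$ on a contact.

**Lemma 3.** *For every function $g$ on the edges of such a triangulation, there are a periodic displacement $u'$, a traceless symmetric matrix $\Theta$ and numbers $a_i$, all linear in $g$, such that $v=u'+\Theta x$ satisfies*

$$e_{ij}(v)=d_{ij}a_i+d_{ji}a_j+g_{ij},\qquad \|\nabla v\|+\|a\|\le C\|g\|.$$

*Proof.* Modulo translations there are $3N$ unknowns and $3N$ equations, so it suffices to prove the estimate.

The term $d_{ij}a_i+d_{ji}a_j$ is the change of $\ell_{ij}$ when each $\log R_i$ changes by $a_i$ at fixed inversive distances $(\ell_{ij}^2-R_i^2-R_j^2)/(2R_iR_j)$. We use Lemmas 5 and 6 of Guo [17]: for a triangle with nonnegative inversive distances, the Jacobian of the three angles with respect to the $\log R_i$ is symmetric and negative semidefinite, with kernel spanned by $(1,1,1)$. By compactness its other eigenvalues are bounded away from zero.

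The angle sum at each vertex is unchanged by $v$. Multiply its variation by $a_i$ and sum over $i$. The angle changes due to $g$ add up to zero in each triangle, so $\|\nabla a\|^2\le C\|g\|\|\nabla a\|$.

On a triangle with vertex $i$ we have $\operatorname{sym}\nabla v=a_iI+O(|\nabla a|+|g|)$. Thus, in complex notation, $\|\bar\partial v\|\le C\|g\|$. Fourier series give $\|\partial v\|\le\|\bar\partial v\|$. This bounds $\nabla v$, and then $a$. ∎

The Korn inequality with constant $K\ge1$ reads

$$\|\nabla u\|\le K\,\|e(u)\|,\tag{5}$$

where $e(u)$ is restricted to the contacts.

**Lemma 4.** *(a) A stable regular equilibrium satisfies Eq. (5) with $K=C\Delta^{-1/2}$, for all $u$ such that $e(u)$ obeys two fixed linear conditions.*

*(b) Suppose a regular packing has positive balanced forces on all contacts and satisfies Eq. (5) for all $u$. Then, for every $0<\Delta\le cK^{-2}$, suitable reference radii make it a stable equilibrium of asphericity $\Delta$, and a strict local minimum modulo translations.*

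*Proof.* (a) Apply Lemma 3 to $g=e(u)$, extended by zero on the diagonals. The two conditions are $\Theta=0$. Then $u-u'$ and $\rho_i=-R_ia_i$ are admissible in Eq. (3). By Eq. (4), $\Delta\|\nabla(u-u')\|^2\le C\|\rho\|^2\le C\|g\|^2$.

(b) Multiply the forces by a small factor and solve Eq. (2) for $R_i^0$, adjusting the unit of length. Every small $\Delta$ is obtained in this way. By Eqs. (4) and (5), the left side of Eq. (3) is at least $(1-C\Delta K^2)\|\rho\|^2$. Moreover, $\rho=0$ forces $u$ to be a translation. All multipliers are positive, so the second-order sufficient condition for a constrained minimum holds. ∎

### Extra contacts are necessary –

We prove Theorem 1 by contradiction. Consider a sequence of such packings with diverging width and $\limsup z\le4$.

Write $\varepsilon(u)=e(u)/\ell$ for the strains of the contacts. By Lemma 4(a), only translations have zero strain. The orthogonal projection $\Pi$ onto the complement of the range of $\varepsilon$ therefore has trace $N_c-2N+2=o(N)$.

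Choose $L_n\to\infty$ slowly. By averaging, there is a ball of radius $L_n$ in which the diagonal entries of $\Pi$ sum to $o(1)$. Any $g$ supported there has $\|\Pi g\|=o(\|g\|)$. Rescale this ball to the unit disk $D$, and give each contact the weight $L_n^{-2}$ in sums of squares. We pass to subsequences freely.

*A limiting strain.* Fix a three-dimensional subspace of $C_c^\infty(D)$. For $\phi$ in it, let $g$ be the values of $\phi$ at the midpoints of the contacts, and solve $\varepsilon(u)=(1-\Pi)g$. We can choose $\phi_n$ of norm 1 so that the two conditions of Lemma 4(a) hold.

Then $\phi_n\to\phi\ne0$ and $\varepsilon(u_n)=\phi+o(1)$. After subtracting constants, $u_n\to u$ weakly in $H^1(D)$ and strongly in $L^2(D)$. The field

$$G=\operatorname{sym}\nabla u-\phi I$$

is not identically zero. Otherwise $u$ would be holomorphic, and $\phi$ would be harmonic with compact support.

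*Its sign.* Before rescaling, assign to each contact an adjacent triangle $T$, and place on $T$ the tensor $(f_{ij}/F)\,\ell_{ij}|T|^{-1}\,n_{ij}\otimes n_{ij}$. The sum $\sigma_n$ of these tensors is bounded. Force balance says that $\int\sigma_n:\nabla v=0$ for every piecewise linear $v$. A weak limit $\sigma$ is therefore divergence free, and regularity gives $\sigma\ge cI$.

Test with the interpolant of $\chi u_n$, where $\chi\in C_c^\infty(D)$. Since $\sigma_n:\nabla u_n=\phi\operatorname{tr}\sigma_n+o(1)$ in $L^2$, we obtain

$$\int\chi\phi\operatorname{tr}\sigma+\sigma:(u\otimes\nabla\chi)=0 .$$

Comparing with $\int\sigma:\nabla(\chi u)=0$ gives $\sigma:G=0$. Wherever $G\neq0$, it is thus indefinite, and has the form $\operatorname{sym}(\mathbf a\otimes\mathbf b)$.

*A buckling mode.* Near a Lebesgue point $x_0$ with $G(x_0)=\operatorname{sym}(\mathbf a\otimes\mathbf b)\ne0$, take a bump function $\vartheta$ and put

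$$\chi=\vartheta\Big(\frac{x-x_0}r\Big)\cos\frac{\lambda\,\mathbf b\cdot x}r,\qquad y=\frac r\lambda\,\mathbf a\,\vartheta\Big(\frac{x-x_0}r\Big)\sin\frac{\lambda\,\mathbf b\cdot x}r .$$

For any given $K'$, large $\lambda$ and small $r$ give

$$\|\nabla y\|_{L^2}>K'\,\|\operatorname{sym}\nabla y-\chi G\|_{L^2}.\tag{6}$$

Take three such pairs $(\chi,y)$ with disjoint supports. Every nonzero combination of them also satisfies Eq. (6).

Let smooth $\tilde u_n$ tend to $u$ in $H^1(D)$, so slowly that their interpolation errors vanish. Let $v_n$ interpolate $\chi(u_n-\tilde u_n)+y$. Then $v_n\rightharpoonup y$ in $H^1$, and

$$\limsup\|\varepsilon(v_n)\|\le C\|\operatorname{sym}\nabla y-\chi G\|_{L^2}.$$

For each $n$, some normalized combination of the three pairs satisfies the two conditions of Lemma 4(a). In the limit, Eq. (5) contradicts Eq. (6) once $K'>C\Delta_0^{-1/2}$. This proves Theorem 1. ∎

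### Local linear systems –

The packings of Theorem 2 are square lattices with small disks inserted in some holes. We design them through the Airy stress function, a function $\psi$ on $\mathbb Z^2$ whose second differences form a balanced stress. A uniform pressure corresponds to an element of

$$\mathcal P=\operatorname{span}\{1,\ x,\ y,\ x^2+y^2\}.$$

We call all elements of $\mathcal P$ *paraboloids*. Our equations must admit these solutions, since the packing has to carry a pressure.

A *system* of period $L$ has unknowns $\xi=(\psi,\zeta)$. Here $\psi$ is $L$-periodic and $\zeta$ is a periodic family of internal variables attached to sites. The equations are a periodic family of linear forms, also attached to sites. Each form must be *invariant*, meaning that it vanishes when $\psi\in\mathcal P$ and $\zeta=0$. We put $\|\xi\|^2=\|\nabla^2\psi\|^2+\|\zeta\|^2$, summed over a period. Three numbers describe a system.

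- Its *complexity* is at most $m$ if every site has at most $m$ forms and $m$ internal variables, and all ranges and coefficients are at most $m$.
- Its *excess* is the number of unknowns minus the number of forms in a period.
- Its *cost* is the least $K\ge1$ such that every right-hand side $g$ has a solution with $\|\xi\|\le K\|g\|$.

Certain systems can be built from disks. On a cell of $\mathbb Z^2$, let $c(\psi)=D_xD_y\psi$. On a horizontal bond $b$, let the *force* $f_b(\psi)$ be the mean of $D_y^2\psi$ at its two ends. On a vertical bond, use $D_x^2\psi$. There are two kinds of gadget.

- A *brace* is one cell, called braced, together with an adjacent *root* cell.
- A *frame* is the ring of boundary cells of a rectangle with odd sides at least 3, together with a root cell. The root is attached from outside to a cell of the left side next to a corner. The rectangle contains no braced cell. The frame carries a form $\sum_b\alpha_bf_b(\psi)$ with $\sum_b\alpha_b=0$, summed over the *ring bonds*, which separate consecutive ring cells.

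A *layout* is a periodic family of gadgets that do not touch. Its system consists of the forms of the frames and the forms $c(\psi)$ on all unbraced cells.

In the next three propositions, and in their proofs, $C$, $m'$ and $M$ depend only on $m$. The exponent $\beta$ is an absolute constant.

**Proposition 5 (refinement).** *Let a system have even period $L$, complexity at most $m$ and cost $K$. For every integer $w\ge C$ there is a system of period $wL$ with the same excess, complexity at most $m'$, and cost at most $C(K\log^2w+w^\beta)$.*

**Proposition 6 (wiring).** *Let a system have period $L$, complexity at most $m$ and cost $K$. There is a layout of period $ML$ with the same excess and cost at most $CK$. Its frames have sides and coefficients at most $C$.*

**Proposition 7 (realization).** *Let a layout have period $L$, excess $s$ and cost $K$, with frames of sides and coefficients at most $m$. There is a $\Lambda_0$-regular packing of $N\ge L^2$ disks, on a torus of width at least $L$, with $N_c=2N+s$. It satisfies Eq. (5) with constant $CK$. Its radii lie within a factor 8, and it has positive balanced forces within a factor 3.*

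The point of Proposition 5 is that the large term $w^\beta$ is added to $K$, while only a logarithm multiplies $K$.

*Proof of Theorem 2.* Start from the system with no forms and no internal variables, of any large even period $L$. Its excess is $L^2$. Fix $n$, and apply Proposition 5 $n$ times with the same $w$. The final complexity does not depend on $w$, and the cost is at most $C_nw^{\beta+1}$.

Propositions 6 and 7 give a packing with $z-4\le2w^{-2n}$ and Korn constant at most $C_n'w^{\beta+1}$. By Lemma 4(b), it is a strict local minimum at asphericity $\Delta$ if we take $w=\lfloor c_n\Delta^{-1/(2\beta+2)}\rfloor$. Then $z-4\le C_n''\Delta^{n/(\beta+1)}$, and it remains to choose $n>A(\beta+1)$. ∎

We will twice use the following *localization*. Suppose some invariant forms in $\psi$, called observables, are attached to the nodes of a square grid. Assume that their vanishing on a box forces $\psi$ to be a paraboloid on that box, apart from a margin of fixed size. By linear algebra, every invariant form of bounded range is then a bounded combination of nearby observables and internal variables.

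Put the internal variables on grid edges. Copy observables and internal variables along grid paths, with one new variable and one defining equation per edge. This preserves the excess and multiplies the cost by a constant. Afterwards, each form involves only the observables at one node and the variables on its four edges. By adding variables that are set to zero, we may give every edge the same number $k$ of variables.

### Refinement –

We prove Proposition 5. In this section, tiles and boxes are parallelograms spanned by equal multiples of $(1,0)$ and $(1,1)$. A *patch* is a box of $3\times3$ sites. Let $T\psi(x)$ be the residual of the least-squares fit of $\psi$ by a paraboloid on the patch centered at $x$. On a box of side $r\geq2$,

$$\min_{s\in\mathcal P}\max|\psi-s|\le Cr\,\|T\psi\|,\tag{7}$$

where the norm is over the patches inside the box.

To see this, glue the fits into a function $\tilde\psi$ with a smooth partition of unity. Fits on adjacent patches differ by $O(|T\psi|)$, because no nonzero paraboloid vanishes on their overlap. So $\tilde\psi-\psi$ and the traceless part of $\nabla^2\tilde\psi$ are bounded by nearby values of $|T\psi|$. Apply the classical Korn inequality to $\nabla^\perp\tilde\psi$. It gives $s\in\mathcal P$ with $\|\nabla^2(\tilde\psi-s)\|_{L^2}\le C\|T\psi\|$, and Sobolev's inequality gives Eq. (7).

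*Observables.* Color the unit tiles as a checkerboard. The corners of a tile $Q$ are not concyclic, so the values of $\psi$ there determine a paraboloid $s_Q$. Two black tiles $Q,Q'$ meet at each node $p$. Our observable is

$$J(p)=\nabla s_Q(p)-\nabla s_{Q'}(p).$$

Suppose $J$ vanishes at the corners $p_1,\dots,p_4$ of a white tile. The paraboloids of consecutive black neighbors then differ by $c_j|x-p_j|^2$. These differences sum to zero, and the four functions $|x-p_j|^2$ are independent, so all $c_j$ vanish. We may therefore localize the system, with variables $\zeta_{e,1},\dots,\zeta_{e,k}$ on each edge $e$.

*Extension.* Let $e$ separate a black tile $Q$ from a white tile $W$. For a point of $W$, let $d$ be its distance to the line of $e$, and $t\in(0,1)$ the relative position of its projection on $e$. Put $\tau=d/(t(1-t))$, with $\tau=\infty$ if the projection misses $e$. The regions $\tau\le1/10$ of the four edges of $W$ are disjoint.

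Choose disjoint closed intervals $I_1,\dots,I_k\subset(0,1/20)$. Let $\theta_\nu$ be smooth, supported in $(0,1/20)$, equal to 1 on $I_\nu$ and to 0 on the other intervals. Let $\theta_0$ be smooth, equal to 1 on $[0,1/20]$ and to 0 beyond $1/10$. Define $\phi=s_Q$ on black tiles, and

$$\phi=s_W+\sum_{e\subset\partial W}\Big[\theta_0(\tau)(s_Q-s_W)+\sum_{\nu=1}^k\theta_\nu(\tau)\,\zeta_{e,\nu}\,d\Big]\quad\text{on }W .$$

Set $E\xi(x)=w\,\phi(x/w)$. Both $s_Q-s_W$ and $d$ vanish at the ends of $e$. Hence the second differences of $E\xi$ decay as the inverse distance to the dilated nodes, and

$$\|\nabla^2E\xi\|\le C\sqrt{\log w}\;\|\xi\|.\tag{8}$$

Call *plates* the black tiles and the lenses $\{\tau\in I_\nu\}$, dilated by $w$. On every plate, $E\xi$ is a paraboloid. Also, $E$ maps paraboloids to paraboloids.

*Restriction.* Now let $\psi$ be any function on the fine lattice. For a black plate $U$, let $\sigma_U$ be the paraboloid that interpolates $\psi$ at its corners. For a lens $U$, let $\sigma_U$ be the least-squares fit on a box of side comparable to $w$ in its middle.

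Define coarse data $R\psi$ as follows. The node values are $\psi(wp)/w$. The variable of a lens $U$ next to the black plate $Q$ is the normal derivative of $\sigma_U-\sigma_Q$ on their edge. This derivative is constant along the edge, so it can be read at either end. We have $RE=\mathrm{id}$.

A localized form at $p$, applied to $R\psi$, equals $\sum_U\mathbf v_U\cdot\nabla\sigma_U(wp)$. The sum is over the plates that meet at $wp$, the vectors $\mathbf v_U$ are bounded, and $\sum_U\mathbf v_U=0$.

Each plate is a wedge near $wp$. It contains a chain of $O(\log w)$ boxes, leading from a patch within distance $C$ of $wp$ to the box that defines $\sigma_U$. Each box has side comparable to its distance from $wp$, and consecutive boxes overlap in a box of comparable side.

By Eq. (7), the gradients at $wp$ of consecutive fits differ by at most $C\|T\psi\|$, with the norm taken inside the plate. By duality, our form therefore equals

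$$\ell(\psi)+\sum_x\Gamma(x)\cdot T\psi(x),\qquad\|\Gamma\|\le C\log w.\tag{9}$$

Here $\ell$ is invariant, with bounded range and coefficients, and $\Gamma$ is supported on patches inside plates.

*Local equations for Eq. (9).* List the sites of the four dilated tiles at $wp$ along a spiral $x_1=wp,x_2,\dots$. Put

$$\omega_t=w^{-1}+\sum_{t'}2^{-|t-t'|}|\Gamma(x_{t'})| .$$

Then $\omega_{t+1}\le2\omega_t$ and $\|\omega\|\le C\log w$. Introduce a variable $y_t$ at each $x_t$, with $y=0$ past the end of the spiral. Impose

$$y_t-\frac{\omega_{t+1}}{\omega_t}y_{t+1}-\frac{\Gamma(x_t)}{\omega_t}\cdot T\psi(x_t)=g_t,\qquad\frac{\ell(\psi)+\omega_1y_1}{\log w}=g_0.\tag{10}$$

These forms have bounded complexity. After eliminating $y$, they say that the coarse form takes on $R\psi$ the value $\bar g=g_0\log w-\sum_t\omega_tg_t$. Over all forms, $\|\bar g\|\le C\log w\,\|g\|$.

*Local equations for $\psi=E\xi$.* Keep the variables $\zeta$ as unknowns, placed at nodes. Put $\xi=(\psi(w\,\cdot)/w,\zeta)$ and $\Phi=\psi-E\xi$, which vanishes at the nodes. On a half-open dilated tile $B$, consider the following $w^2-1$ quantities:

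- the third differences of $\Phi$ along all lines in the first direction;
- its third differences along the first three lines in the second direction;
- its values at the eight non-node sites of the corner patch.

They are free coordinates for $\Phi$ on $B$, and determine it with coefficients $O(w^4)$.

Each third difference has the form $D^3\psi(x)-\chi_x\cdot\lambda_B$. Here $|\chi_x|\le C$, and $\lambda_B$ is a fixed finite list of invariant forms of $\xi$ near $B$. Thus only boundedly many forms per tile have long range, namely $\lambda_B$ and the eight values.

By Eq. (7) and duality, each of these is a combination of the $T\psi(x)$ and the $\zeta$, with coefficients polynomial in $w$. Compute $\epsilon$ times each of them by a running sum along a path, as in Eq. (10) with constant weights. Copy the results to all sites of $B$ along a second path. Then impose the forms $\epsilon D^3\psi(x)-\chi_x\cdot(\text{copy of }\epsilon\lambda_B)$, and the eight computed values.

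Take $\epsilon=w^{-\beta_1}$, with $\beta_1$ a large absolute constant. The complexity is then bounded. The homogeneous solutions have $\psi=E\xi$ with $\xi$ arbitrary, and their auxiliary variables have norm at most $C\|\xi\|$. For any right-hand side, back substitution gives a solution $\psi_1$ with $\xi=0$. All its unknowns have $\ell^2$ norm at most $C\|g\|$ times an absolute power of $w$.

*The cost.* The refined system consists of these equations and Eq. (10). Each new unknown came with one equation, so the excess is unchanged.

Given $g$, solve the coarse system with right-hand side $\bar g$. Its solution $\bar\xi$ has norm at most $CK\log w\,\|g\|$. Add to $\psi_1$ the homogeneous solution with data $\bar\xi-R\psi_1$. The resulting $\psi$ has $R\psi=\bar\xi$, so Eq. (10) is solvable.

On the plates, $T\psi=T\psi_1$. Hence the variables $y$ are bounded by $C\|g\|$ times an absolute power of $w$, independently of $K$. Together with Eq. (8), this gives cost at most $C(K\log^2w+w^\beta)$. ∎

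### Wiring –

We prove Proposition 6. Cut the lattice into $M\times M$ blocks along the *walls* $x\in M\mathbb Z$ and $y\in M\mathbb Z$. Here $M$ is a large multiple of 101. Rows and columns will mean strips of cells.

*Wall data.* Each side of a block has $M$ third differences of $\psi$ along the wall, one centered on each bond. Select $k+3$ of these bonds as *knots*, ten apart and in the middle tenth of the side. We will impose that the other third differences vanish.

Call *cross* the five values of $\psi$ at a block corner and its four neighbors. Call *channels* the third differences at $k$ of the knots of each side. Three distinct translates of a quadratic span all quadratics. The remaining three knots can therefore match arbitrary crosses at the two ends. So crosses and channels freely parametrize the admissible wall values. The same holds if the other third differences are given arbitrary values.

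Let $\psi(Mp)$ play the role of the original unknown at $p$. Add four forms per corner, which equate the other entries of the cross with the parabolic interpolation of three consecutive corner values.

A cross determines a paraboloid, and adjacent blocks share crosses. We may thus localize on the grid of blocks. The observables are the invariant forms of the four crosses of one block, and the channels serve as edge variables. Now each form involves the crosses and channels of a single block. The number $k$, and the number $q$ of forms per block, do not depend on $M$.

*Braces.* Call the cell $(i,j)$ a *slot* if $j\equiv10i\pmod{101}$. Any 101 consecutive cells of a row or column contain exactly one slot. Distinct slots are at sup-distance at least 10, so gadgets within distance 2 of distinct slots do not touch.

Use coordinates $0\le i,j<M$ in a block. Let $I_1=[200,300]$, $I_2=[M-301,M-201]$ and $I=I_1\cup I_2$. Brace the following cells.

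1. In each row $j\notin I$, the slot with column in $I_1$ if $j<M/4$, and in $I_2$ if $j>3M/4$. In between, alternate between $I_1$ and $I_2$.
2. In each column $i\notin I$, the slot with row in $I_2$ if $i<M/4$, and in $I_1$ if $i>3M/4$. In between, alternate.
3. All slots in $I_1\times I_1$, $I_1\times I_2$ and $I_2\times I_1$. Also the cell $(i+1,j)$ for each slot $(i,j)\in I_2\times I_2$ with $i+1\in I_2$.

Join row $j$ to column $i$ when $(i,j)$ is braced. The three squares in rule 3 give 101 trees on four vertices, and the shifted cells link these in a path. Rules 1 and 2 add leaves. The result is a spanning tree on the rows and columns.

The wall values prescribe exactly the sums of $c(\psi)$ along the rows and columns of a block, and a spanning tree solves these constraints uniquely. Hence the wall values, and the values of $c(\psi)$ on unbraced cells, are free coordinates for $\psi$.

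*Frames for the wall equations.* Take a bond of a vertical wall, in row $j$, that is not a knot. Center a $3\times3$ frame at the slot of that row at distance 10 to 110 from the wall. Put it on the right if $j<M/2$, and on the left otherwise. For a horizontal wall and column $i$, put the frame below if $i<M/2$, and above otherwise.

These four families lie in different quarters of a block. By rules 1 and 2, they avoid the braces, and no brace lies between a frame and its wall. Give each frame the difference of the forces on its two lattice lines that cross the wall. Up to a combination of forms $c(\psi)$ on unbraced cells, this is the required third difference.

*Frames for the remaining forms.* Consider a homogeneous solution of the equations imposed so far. In the central square $[M/4,3M/4]^2$ of a block, the force is constant along each lattice line.

By rule 1, the slope $\psi(x,j+1)-\psi(x,j)$ in this square equals its value on the left wall for one parity of $j$, and on the right wall for the other. On each wall, the slope is piecewise affine in $j$, with breaks only at the knots.

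Suppose the forces vanish on all lines that cross $[0.4M,0.6M]^2$. Then each affine piece takes one common value at two or more points. So the slopes on both walls equal the same constant. The same holds in the other direction, and the data of the block are those of an affine function.

It follows that each invariant form of the block data is a combination of the forces on these lines. Its coefficients sum to zero, since a paraboloid has constant force. Place $q$ concentric frames, four cells apart, between $[0.4M,0.6M]^2$ and $[0.3M,0.7M]^2$. Assign one form to each.

This completes the layout, and the excess is unchanged. Given a right-hand side, first solve the cell and wall equations with zero crosses and channels. Then add the homogeneous solution given by the localized system. The passage from crosses and channels to $\psi$ is local and preserves affine functions, so the cost is at most $CK$. ∎

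### Realization by disks –

We prove Proposition 7. Place unit disks on $2\mathbb Z^2$, with force 1 on every bond. Disks inserted in a cell push its four corners as would additional forces along its sides, which we call *loads*. Subtracting the loads from the bond forces restores balance. We use two inserts, each with an intensity $\varsigma$.

- $X$ is one disk of radius $\sqrt2-1$. It puts load $\varsigma$ on each side.
- $H_t$, for $2/3\le t\le4/3$, consists of two disks centered on a midline of the cell. They touch each other at distance $t$ from one side. Their radii are $r(t)$ and $r(2-t)$, where $r(t)=t^2/(2+2t)$.

Each disk of $H_t$ touches the two nearest corner disks, since $1+(t-r)^2=(1+r)^2$. It clears the other two, since $t-r<1$. Put

$$\kappa(t)=\frac1{t-r(t)},\qquad\kappa(\tfrac23)=\tfrac{15}8,\quad\kappa(1)=\tfrac43,\quad\kappa(\tfrac43)=\tfrac{21}{20}.$$

If the two disks press on each other with force $2\varsigma$, the sides crossed by the midline receive loads $\kappa(t)\varsigma$ and $\kappa(2-t)\varsigma$. The other two sides receive $\varsigma$.

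*Forces.* In every root cell put $H_{2/3}$ with $\varsigma=8/15$. Orient it so that the far side has load 1 and the side shared with the gadget has load $14/25$. In a braced cell put $X$ with $\varsigma=11/25$.

In each ring cell put $H_1$, with its midline along the ring, and vertical at the corners. Along the vertical sides of the ring, let the larger loads alternate between $31/75$, at the corners, and $44/75$. Along the horizontal sides, between the corners, let them alternate between $69/100$ and $31/100$, starting with $69/100$. Note that $\frac34\cdot\frac{31}{75}=\frac{31}{100}$ and $\frac34\cdot\frac{44}{75}=\frac{11}{25}$.

The total load is exactly 1 on every ring bond, and on the far and shared sides of every root. We call these bonds *open* and discard them. All other contacts have forces in $[0.38,1.135]$, and all radii lie in $[2/15,1]$.

An $X$ adds 2 to $N_c-2N$, an $H_t$ adds 1, and an open bond subtracts 1. So a brace contributes $+1$ and a frame $-1$. This gives $N_c-2N=s$.

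*Tuning a frame.* Let $g^0$ alternate in sign around the ring, with magnitude 3 on horizontal ring bonds and 4 on vertical ones. It is orthogonal to the loads of each ring cell. Because the sides of the rectangle are odd, $g^0$ has opposite signs at the two places where a lattice line crosses the ring. Hence $\sum_bg_b^0=0$, and $\sum_bg^0_bf_b(\psi)$ is a combination of the forms $c(\psi)$ in the rectangle.

Put $g=g^0+\epsilon\alpha$, with a small fixed $\epsilon=\epsilon(m)$. The ratio of the loads of $H_t$ on its two ring bonds is $\kappa(t)/\kappa(2-t)$, or $\kappa(t)$ at a corner. Both have nonzero derivative at $t=1$. We can therefore adjust $t$ in each ring cell so that its loads are orthogonal to $g$.

Now consider a vector on the open bonds of the frame that is orthogonal to the loads of all its inserts. Going around the ring shows that it is a multiple of $g$, and then that it vanishes on the two root bonds. The frame has one more open bond than inserts, and $\sum_bg_b=0$. So there are unique intensities that put total load 1 on all its open bonds, and they are close to those above. For a brace, the corresponding orthogonal vector is zero.

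*The Korn inequality.* Let $\delta=\|e(u)\|$, over the retained contacts. Write $u=(U,V)$ on the large disks. On each cell let $\gamma=D_yU+D_xV$, with each term averaged over two opposite sides. Summation by parts gives, for every periodic $\psi$,

$$\sum_bf_b(\psi)\,e_b(u)=\sum_{\rm cells}c(\psi)\,\gamma,\tag{11}$$

where $b$ runs over all lattice bonds.

By virtual work, the load-weighted sum of the side elongations of each insert is a combination of elongations of its own contacts. An $X$ also controls both diagonals of its cell, and hence $\gamma$ there. So, up to errors of $\ell^2$ norm $C\delta$, the shear $\gamma$ vanishes on braced cells, and $e_b(u)$ vanishes except on rings. On each ring it equals $\lambda g_b$, for one number $\lambda$ per frame. Equation (11) becomes

$$\sum_{\rm frames}\lambda\sum_bg_bf_b(\psi)-\sum_{\rm unbraced}\gamma\,c(\psi)=O\big(\delta\,\|\nabla^2\psi\|\big).$$

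The forms on the left are a triangular recombination of those of the layout, with bounded inverse. We can thus choose $\psi$ that gives them the values $\lambda$ and $-\gamma$, with $\|\nabla^2\psi\|\le CK(\|\lambda\|+\|\gamma\|)$. It follows that $\|\lambda\|+\|\gamma\|\le CK\delta$.

We have now bounded $D_xU$, $D_yV$ and $\gamma$ by $CK\delta$. At wave vector $(k_1,k_2)$, put $s_j=\sin(k_j/2)$ and $c_j=\cos(k_j/2)$. The bounded quantities correspond to $s_1\hat U$, $s_2\hat V$ and $c_1s_2\hat U+c_2s_1\hat V$. If $|s_1|\ge|s_2|$, then

$$|s_2\hat U|\le|s_1\hat U|,\qquad|s_1\hat V|\le|s_2\hat V|+|c_2s_1\hat V|,$$

and the last term is controlled by $\gamma$ and $s_2\hat U$. The other case is symmetric. So all differences of $u$ between neighboring large disks are bounded by $CK\delta$ in $\ell^2$. Each small disk has two non-collinear contacts with large ones, and Eq. (5) follows.

*Opening the gaps.* The disks of an open bond still touch. The graph of all touching pairs has only triangles, squares and trapezoids as faces, so Lemma 3 applies to it. The gaps of the touching pairs therefore have independent derivatives with respect to the positions, the radii and the shape of the torus.

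By the implicit function theorem, an arbitrarily small perturbation separates the open bonds and keeps all other contacts. Equation (5) persists, with at most twice the constant. The rank of $e$ thus stays equal to $2N-2$. The space of balanced forces varies continuously, and positive balanced forces persist.

Finally, each disk has at least three contacts. Since they carry positive balanced forces, all angular gaps are less than $\pi$. Up to small perturbations, only finitely many local arrangements occur, so the packing is $\Lambda_0$-regular for an absolute $\Lambda_0$. This completes the proof of Proposition 7, and of Theorem 2. ∎

### Conclusions –

Fix $\Lambda\ge\Lambda_0$. Let $\delta z_{\min}(\Delta)$ be the lower limit, as the width diverges, of the least excess contact number of a stable $\Lambda$-regular packing of breathing disks. We have shown that, for small $\Delta>0$,

$$0<\delta z_{\min}(\Delta)=O(\Delta^A)\quad\text{for every }A .$$

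An arbitrarily small asphericity thus rules out isostaticity in this class, in agreement with Refs. [6, 9]. But Eq. (1) is not a consequence of stability, even when radii and forces are uniformly comparable. The exponent 1/2 observed in amorphous packings must also reflect how they are prepared.

The same construction applies to compressed spring networks. Replace each contact by a unit spring, compressed by $p$ times its force. By Eq. (5), the Hessian is positive modulo translations when $pK^2$ is small. For every $A$ and small $p$, this gives stable planar networks with $\delta z\le p^A$. Their rest lengths need not be sums of radii, so we make no claim about soft disks.

The exact rate at which $\delta z_{\min}$ vanishes remains open, as do the cases of rigid ellipses and of higher dimensions. It would be particularly useful to identify a property of preparation protocols that excludes the structures built here and restores the square root.
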